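\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\hb}{\widehat{\bm{\beta}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Best Case for Implicit Sparsity:\\ Sharp Bounds for CATE Estimation over Sub-Gaussian Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

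\begin{document}
\maketitle

\begin{abstract}
A \emph{Conditional Average Treatment Effect} (CATE) is \emph{implicitly sparse} when the two potential outcomes follow linear models whose $p$-dimensional coefficient vectors are unrestricted but differ in at most $s$ coordinates. Kato and Imaizumi (2023) state that the Lasso rate is then attainable even when $p$ exceeds the sample size $n$. We ask what the \emph{best} covariate distribution and propensity score can deliver, for i.i.d.\ units and Gaussian noise of variance $\sigma^2$. Suppose that the covariates are isotropic, $s=o(p)$, and $s\log(p/s)=o(\min\{n,n^2/p\})$. Under every uniformly sub-Gaussian design, every estimator has worst-case squared error at least $(1-o(1))\,2\sigma^2s\log(p/s)/N_*$ with probability tending to one, where $N_*=(n-p)/4$ for $p\le n/2$ and $N_*\sim n^2/(16p)$ for $p\ge n/2$. For each $\epsilon>0$, we construct a sub-Gaussian design under which a Lasso that penalizes only the difference of the coefficients comes within a factor $1+\epsilon$ of this bound. Both results extend, with an explicit $N_*$, to any spectrum bounded away from zero and infinity; the construction then chooses the eigenvectors. Up to constants, the lower bound needs only second moments and allows any assignment rule based on the covariates. For such spectra and $s=o(p)$, some design therefore admits a uniformly consistent estimator if and only if $s\log(p/s)=o(\min\{n,n^2/p\})$. When $p/n\to\infty$ and $s\le\sqrt n$, no design admits the Lasso rate.
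\end{abstract}

\section{Introduction}
An outcome may depend on very many covariates even though only a few of them modify the effect of a treatment. \citet{Kato2023} formalize this situation as \emph{implicit sparsity}. Each potential outcome follows a linear model with $p$ arbitrary coefficients, and the two coefficient vectors differ in $s$ unknown coordinates. The conditional average treatment effect (CATE) is then a sparse linear function, although neither regression is sparse. For their CATE Lasso, they state the usual $\ell_1$ rate $s\sqrt{\log(p)/n}$ under well-conditioned sub-Gaussian designs, with $p>n$ allowed.

This statement cannot hold for all such designs. If the covariates have a density and $p\ge n$, the design matrix has full row rank, and the shared coefficients can absorb any treatment effect \citep{GaoWang2022}. That observation does not say how much of the statement can be saved. A well-conditioned sub-Gaussian law may produce linearly dependent rows, and a propensity score may select the treated units in a helpful way. We therefore study the \emph{most favorable design}: we minimize the minimax error over the covariate law and the propensity score, holding the spectrum of the covariates fixed.

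The answer comes from a trade-off. A unit is informative only if its covariate vector lies in the span of the other units' vectors. Suppose that the covariates are isotropic but that most units lie in one $r$-dimensional subspace. Removing the shared coefficients leaves about $n-r$ degrees of freedom, and each of them sees a fraction $r/p$ of a typical coordinate. With balanced arms, the effective sample size is about $r(n-r)/(4p)$. Up to rounding, its maximum over $r\le p$ is
\begin{equation}\label{eq:iso}
N_*=\begin{cases}(n-p)/4,& p\le n/2,\\ n^2/(16p),& p\ge n/2.\end{cases}
\end{equation}
Our main theorem says that no sub-Gaussian law and no propensity score can do better.

In summary, we make three contributions for Gaussian noise with a common variance $\sigma^2$. The sharp statements assume a spectrum bounded away from zero and infinity, $s=o(p)$, and $s\log(p/s)=o(\min\{n,n^2/p\})$. First, we prove the lower bound $2\sigma^2s\log(p/s)/N_*$ on the squared error, and its $\ell_1$ analogue, for \emph{each} sub-Gaussian design. The general formula for $N_*$ is \eqref{eq:Nstar}. Second, for each spectrum we construct a design that attains these bounds within a factor $1+\epsilon$, with eigenvectors of our choice and a sub-Gaussian constant depending on $\epsilon$. The estimator is the joint convex program that \citet{Kato2023} write down before passing to their two-step method. Consistent estimation with unrestricted shared coefficients is thus possible for $p$ almost as large as $n^2/s$. Third, we prove a finite-sample lower bound of the same order that needs only second moments and covers matching, rerandomization, and every other assignment rule based on the covariates. It shows that, for bounded spectra and $s\le\sqrt n$, the rate $s\sqrt{\log(p)/n}$ fails under every design once $p/n\to\infty$.

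The main technical step is a sharp bound on the total Fisher information about the CATE. It must cover mixtures and other laws whose quadratic forms do not concentrate, because for $p>n/2$ our nearly optimal designs are of this kind.

\textbf{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:notation} give the model and the notation. Section~\ref{sec:info} defines the information matrix and $N_*$, and Section~\ref{sec:design} presents the design and the estimator. The results are in Section~\ref{sec:theory}, and Section~\ref{sec:related} compares them with earlier work. The appendices contain the proofs of the theorems.

\section{Problem Setting}\label{sec:problem}
\subsection{Potential Outcomes and CATE}
For covariates $X\in\R^p$ and treatments $d\in\{1,0\}$, the potential outcomes are
\[
Y^d=X^\top\bb^d+\varepsilon^d .
\]
Put $\bb:=\bb^1-\bb^0$ and $\bg:=(\bb^1+\bb^0)/2$. The CATE at $x$ is $x^\top\bb$. We call $\bg$ the \emph{baseline}; off the support of $\bb$, it is the common parameter of \citet{Kato2023}. Implicit sparsity is the parameter space
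\[
\Theta_s:=\{(\bb,\bg)\in\R^p\times\R^p:\|\bb\|_0\le s\},\qquad s\ge1 .
\]

\subsection{Observations and Designs}
Let $D\in\{1,0\}$ be the treatment and $Y=Y^D$. We observe $n\ge2$ i.i.d.\ copies of $(Y,D,X)$. The following assumption is in force throughout, and it implies unconfoundedness.

\begin{assumption}[Noise]\label{asm:noise}
The errors $\varepsilon^1,\varepsilon^0$ are $\mathcal N(0,\sigma^2)$, independent of each other and of $(X,D)$.
\end{assumption}

\begin{definition}[Design]
A \emph{design} is a law of $(X,D)$ for which $\Sigma:=\E[XX^\top]$ is finite and positive definite. Its \emph{spectrum} is the list $\omega_1\ge\dots\ge\omega_p$ of eigenvalues of $\Sigma$. It is \emph{$K$-sub-Gaussian} if $Z:=\Sigma^{-1/2}X$ satisfies $\E\exp\{(v^\top Z)^2/K^2\}\le2$ for every unit vector $v$. It uses the \emph{fair coin} if $\P(D=1\mid X)=1/2$.
\end{definition}

A $K$-sub-Gaussian design satisfies $\E(v^\top Z)^4\le2K^4\|v\|_2^4$. Our lower bounds allow the estimator to know the design, and they put no condition on the propensity score. In asymptotic statements, $p$, $s$, and the design depend on $n$.

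\begin{assumption}[Asymptotic regime]\label{asm:regime}
For a fixed $L\ge1$, the spectrum lies in $[1/L,L]$. As $n\to\infty$, $s/p\to0$ and $s\log(p/s)=o(\min\{n,n^2/p\})$.
\end{assumption}

The last condition is necessary for consistency (Corollary~\ref{cor:consistency}).

\section{Notation}\label{sec:notation}
Let $\bm X$ and $\bm Z$ be the $(n\times p)$-matrices with rows $X_i^\top$ and $Z_i^\top$, and let $\mathbb Y=(Y_1,\dots,Y_n)^\top$. Let $\widetilde{\bm X}^d$ consist of the rows of $\bm X$ with $D_i=d$, and let $\Pi^d$ be the orthogonal projector onto its row space. Put $S_i=2D_i-1$ and $\bm S=\diag(S_1,\dots,S_n)$. We write $\preceq$ for the Loewner order, $\|\cdot\|_*$ for the trace norm, $e_j$ for the coordinate vectors, $x_+=\max\{x,0\}$, and $x\wedge y=\min\{x,y\}$. Positive constants $c,C$ may change between lines. They may depend on $K$, $L$, and fixed tolerances, but not on $n$, $p$, or $s$.

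\section{Information under Implicit Sparsity}\label{sec:info}
\subsection{Eliminating the Baseline}
The observations satisfy $\mathbb Y=\bm X\bg+\frac12\bm S\bm X\bb+\bm\varepsilon$ with $\bm\varepsilon\sim\mathcal N(0,\sigma^2I)$. For $\tau>0$, define
\begin{equation}\label{eq:J}
M_\tau:=(I+\bm Z\bm Z^\top/\tau)^{-1},\qquad J_\tau:=\tfrac14\bm X^\top\bm SM_\tau\bm S\bm X .
\end{equation}
If $\bg$ is drawn from $\mathcal N(0,\sigma^2\Sigma^{-1}/\tau)$, then, given $\bm X$ and $\bm S$,
\begin{equation}\label{eq:marginal}
\mathbb Y\sim\mathcal N\big(\tfrac12\bm S\bm X\bb,\ \sigma^2M_\tau^{-1}\big),
\end{equation}
so $J_\tau/\sigma^2$ is the Fisher information for $\bb$. As $\tau\downarrow0$, $M_\tau$ decreases to the projector $M_0$ onto the orthogonal complement of the column space of $\bm X$. We define $J_0$ by \eqref{eq:J} with this $M_0$. It is the information left by an unrestricted baseline. For every $\tau\ge0$,
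\begin{equation}\label{eq:var}
4v^\top J_\tau v=\min_{g\in\R^p}\big\{\|\bm S\bm Xv-\bm Zg\|_2^2+\tau\|g\|_2^2\big\}.
\end{equation}

\subsection{Effective Sample Size}
For a given spectrum, define
\begin{equation}\label{eq:Nstar}
\Psi_n:=\max_{1\le r\le p}\bigg\{\sum_{l\le r}\omega_l-\frac1n\Big(\sum_{l\le r}\sqrt{\omega_l}\Big)^2\bigg\},\qquad
N_*:=\frac{n\Psi_n}{4p},\qquad
a_*:=\sigma\sqrt{\frac{2\log(p/s)}{N_*}} .
\end{equation}
For $\Sigma=I$, this gives $N_*=(n-p)/4$ if $p\le n/2$ and $N_*=\lfloor n^2/4\rfloor/(4p)$ otherwise, as in \eqref{eq:iso}. From now on, $r$ denotes a maximizer in \eqref{eq:Nstar}, and $z:=n^{-1}\sum_{l\le r}\sqrt{\omega_l}$.

\begin{lemma}[Properties of $\Psi_n$]\label{lem:psi}
We have $r\le(n+1)/2$, $nz^2\le3\Psi_n$, and
\begin{equation}\label{eq:dual}
\min_{y\ge0}\Big\{ny^2+\sum_{l\le p}(\omega_l-2y\sqrt{\omega_l})_+\Big\}\le\Psi_n+7\omega_1 .
\end{equation}
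Moreover, $\Psi_n\ge(1-k/n)\sum_{l\le k}\omega_l$ for every $k\le p$. If the spectrum lies in $[1/L,L]$, then $\Psi_n\asymp n\wedge p$ and $N_*\asymp\min\{n,n^2/p\}$.
\end{lemma}
\begin{proof}
The lower bound on $\Psi_n$ is the Cauchy--Schwarz inequality. In particular $\Psi_n>0$, so $r$ also beats the index $0$. Comparing $r$ with $r-1$, and with $r+1$ when $r<p$, gives
\[
2z\le(1+1/n)\sqrt{\omega_r},\qquad(1-1/n)\sqrt{\omega_{r+1}}\le2z .
\]
The first inequality and $r\sqrt{\omega_r}\le nz$ give $r\le(n+1)/2$. It also gives $nz^2=z\sum_{l\le r}\sqrt{\omega_l}\le\frac34\sum_{l\le r}\omega_l=\frac34(\Psi_n+nz^2)$, that is, $nz^2\le3\Psi_n$. Take $y=nz/(n-1)$ in \eqref{eq:dual}. The terms with $l>r$ vanish, each term with $l\le r$ is at most $\omega_l-2z\sqrt{\omega_l}+\omega_1/n$, and $ny^2\le nz^2+6\omega_1$. Summing proves \eqref{eq:dual}. For the last claim, use $\Psi_n\le r\omega_1$ and take $k=\lfloor n/2\rfloor\wedge p$.
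\end{proof}

\section{A Design and a Lasso for CATE Estimation}\label{sec:design}
\subsection{The Subspace Mixture}\label{sec:mixture}
Fix a spectrum in $[1/L,L]$ and a tolerance $\eta\in(0,1/10)$. The population will consist of a bounded number of subpopulations, each varying in its own subspace.

\paragraph{(I) Groups of eigenvalues.}
Partition $\{1,\dots,r\}$ into nonempty sets $I_1,\dots,I_k$, within each of which $\sqrt{\omega_l}$ varies by a factor of at most $1+\eta$. This is possible with $k$ bounded in terms of $\eta$ and $L$. Put $I_0=\{r+1,\dots,p\}$ and $p_b=|I_b|$.

\paragraph{(II) Mixing weights.}
Define weights, which sum to one, by
\[
\pi_0:=\frac{\eta}{k+1},\qquad\pi_b:=\pi_0+\frac{1-\eta}{nz}\sum_{l\in I_b}\sqrt{\omega_l}\quad(1\le b\le k).
\]

\paragraph{(III) Covariates and treatments.}
Let $U=(u_1,\dots,u_p)$ be an orthogonal matrix, let $U_b$ collect the columns indexed by $I_b$, and put $\Sigma=U\diag(\omega_1,\dots,\omega_p)U^\top$. We fix $U$ in Lemma~\ref{lem:rip}; a typical Haar matrix works. Draw a label $b$ with probability $\pi_b$ and a vector $G\sim\mathcal N(0,I_{p_b})$, and set
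\[
Z=U_bG/\sqrt{\pi_b},\qquad X=\Sigma^{1/2}Z ,
\]
with $Z=0$ if $p_b=0$. Assign $D$ by the fair coin. Then $\E[ZZ^\top]=I$, so the design has the prescribed spectrum, and it is $K$-sub-Gaussian with $K^2=3/\pi_0$.

For $\Sigma=I$ and $p>n$, two subpopulations suffice. Most units lie in one subspace of dimension about $n/2$, and the others lie in its orthogonal complement.

\subsection{The Joint CATE Lasso}
We use the program in Section~5.1 of \citet{Kato2023}, with equal weights on the two arms:
\begin{equation}\label{eq:lasso}
(\hb{}^1,\hb{}^0)\in\argmin_{\bm b^1,\bm b^0\in\R^p}\bigg\{\frac12\sum_{i=1}^n\big(Y_i-X_i^\top\bm b^{D_i}\big)^2+\lambda\|\bm b^1-\bm b^0\|_1\bigg\},\qquad\hb_\lambda:=\hb{}^1-\hb{}^0 .
\end{equation}
Any minimizer may be used. Given $\lambda$, the program needs neither the labels nor the subspaces. It differs from the two-step estimator in their Section~5.2, which first interpolates the control arm.

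\section{Theoretical Results}\label{sec:theory}
We begin with the information that a design can carry. The proof is in Appendix~\ref{app:info}.

\begin{theorem}[Information bounds]\label{thm:info}\leavevmode
\begin{enumerate}
\item[(i)] For every covariate law and every $\tau\ge0$, the fair coin maximizes $\E J_\tau$ in the Loewner order among all propensity scores.
\item[(ii)] For every $K$-sub-Gaussian design and $\rho\in(0,1]$, with $C=C(K,\rho)$,
\[
\E\tr J_0\le\E\tr J_{\rho n}\le\frac n4\big\{(1+\rho)^2\Psi_n+C\omega_1\sqrt n\big\}.
\]
\item[(iii)] For every design, $\E\tr(\Sigma^{-1}J_0)\le n(n-1)/8$. For each $n$, there are designs with $\Sigma=I$ that approach this value as $p\to\infty$.
\end{enumerate}
\end{theorem}

For $\Sigma=I$, part (ii) caps the total information at $(1+o(1))n^2/16$, however large $p$ is. Part (iii) shows that this cap needs a tail condition, and that heavy tails can at most double it.

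The next two theorems are our main results. They are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. We state them in probability because the worst-case expected loss is infinite: with positive probability, one arm is empty.

\begin{theorem}[Sharp lower bound for each design]\label{thm:lower}
Suppose that Assumption~\ref{asm:regime} holds, and fix $K$, $\epsilon\in(0,1)$, and $q\in\{1,2\}$. For every sequence of $K$-sub-Gaussian designs with the given spectra,
\[
\inf_{\hb}\ \sup_{(\bb,\bg)\in\Theta_s}\P\Big(\|\hb-\bb\|_q\ge(1-\epsilon)s^{1/q}a_*\Big)\to1 .
\]
This remains true if the supremum is restricted to $\|\bg\|_2^2\le C\sigma^2p/n$, for some $C=C(\epsilon,L)$.
\end{theorem}

The last sentence shows that the bound does not rely on huge coefficients. Baseline coefficients of order $\sigma/\sqrt n$ in root mean square are enough.

\begin{theorem}[Attainment]\label{thm:upper}
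Suppose that Assumption~\ref{asm:regime} holds, and fix $\epsilon>0$. There are subspace mixtures with the given spectra, $K$-sub-Gaussian for some $K=K(\epsilon,L)$, and deterministic penalties $\lambda$ such that, for $q\in\{1,2\}$,
\[
\sup_{(\bb,\bg)\in\Theta_s}\P\Big(\|\hb_\lambda-\bb\|_q>(1+\epsilon)s^{1/q}a_*\Big)\to0 .
\]
\end{theorem}

Thus $2\sigma^2s\log(p/s)/N_*$ is the best squared error over sub-Gaussian designs with a given spectrum. When $\Sigma=I$, the squared error $\|\hb-\bb\|_2^2$ is also the mean squared error of the estimated CATE at a new covariate vector.

If we give up the constant, the lower bound holds much more generally. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Arbitrary tails and assignment rules]\label{thm:general}
Let $X_1,\dots,X_n$ be i.i.d.\ with second-moment matrix $\Sigma\succ0$. Let $(D_1,\dots,D_n)$ be any function of $\bm X$ and of external randomness, with the errors independent of both. Put $\Omega_n=\sum_{l\le n\wedge p}\omega_l$. There are universal constants $c,C$ such that, if $p\ge Cs$, then for $q\in\{1,2\}$,
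\[
\inf_{\hb}\ \sup_{(\bb,\bg)\in\Theta_s}\P\bigg(\|\hb-\bb\|_q\ge c\,\sigma s^{1/q}\sqrt{\frac{p\log(p/s)}{n\,\Omega_n}}\bigg)\ge\frac12 .
\]
\end{theorem}

\begin{corollary}[Consistency and the Lasso rate]\label{cor:consistency}
Let $n\to\infty$ and $s/p\to0$, and let the spectra lie in $[1/L,L]$.
\begin{enumerate}
\item[(i)] Some sequence of designs with these spectra admits an estimator that is $\ell_2$-consistent uniformly over $\Theta_s$ if and only if $s\log(p/s)=o(\min\{n,n^2/p\})$.
\item[(ii)] Suppose that $p/n\to\infty$ and $s\le\sqrt n$. For every sequence of such designs and every estimator, there are parameters in $\Theta_s$ along which $\|\hb-\bb\|_1$ is not $O_P(s\sqrt{\log(p)/n})$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $n\Omega_n/p\le L\min\{n,n^2/p\}$. Hence Theorem~\ref{thm:general} gives necessity in (i), and Theorem~\ref{thm:upper} with Lemma~\ref{lem:psi} gives sufficiency. In (ii), $\log(p/s)\ge\frac12\log p$ eventually, so the bound in Theorem~\ref{thm:general} exceeds $s\sqrt{\log(p)/n}$ by a factor of order at least $\sqrt{p/n}$.
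\end{proof}

\begin{remark}
Part (ii) contradicts the rate in Theorem~6.5 of \citet{Kato2023}. Here we read their sub-Gaussian condition as a dimension-free bound, and their sparsity condition, in which the fraction appears to be inverted, as $s=o(\sqrt{n/\log p})$. The gap is in the proof of their Lemma~A.1. The interpolating estimator has conditional mean $\Pi^0\bb^0$ rather than $\bb^0$, so the term $\widetilde{\bm X}^1(I-\Pi^0)\bb^0$ is missing from their basic inequality.
\end{remark}

\begin{corollary}[When Gaussian covariates are best]\label{cor:gauss}
Let $X\sim\mathcal N(0,I)$ with the fair coin, $s/p\to0$, and $p/n\to\theta\in[0,1)$. The two displays in Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for this design with $N_*$ replaced by $(n-p)/4$. Hence it is asymptotically most favorable among isotropic sub-Gaussian designs if and only if $\theta\le1/2$. For $\theta>1/2$, its squared error is larger than the best one by the factor $1/\{4\theta(1-\theta)\}$.
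\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:block} with $\pi=1$ and $d=p$. It gives $\P\{(J_0)_{jj}\ge(1+\eta)(n-p)/4\}\to0$ uniformly in $j$ for each $\eta>0$, so Lemma~\ref{lem:test} with $\tau=0$ yields the lower bound. A union bound over the net in \eqref{eq:net} gives \eqref{eq:rip} with $N=(n-p)/4$, so Lemma~\ref{lem:lasso} yields the upper bound. Now compare with \eqref{eq:iso}.
\end{proof}

\section{Related Work}\label{sec:related}
\subsection{Sparse Differences of Dense Regressions}
The closest work is \citet{GaoWang2022}, on testing the equality of two dense regression vectors. They remove the baseline by the projection $M_0$. For Gaussian designs with $p<n$, they find the effective sample size, which is $(n-p)/4$ for balanced samples, and they obtain sparse detection limits up to constants. They also show that $p<n$ is necessary in their setting. We use their reduction, and Lemma~\ref{lem:block} is a version of their Proposition~2 with exponential tails. Our results show that, for isotropic covariates, their effective sample size is the best possible up to $p=n/2$ and is suboptimal beyond that point. They also show that the barrier at $p=n$ moves to about $n^2/\{s\log(p/s)\}$ under the best design.

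\citet{Cho2024} estimate sparse differences with $p\gg n$ when the two samples share a covariance matrix. Their bounds grow with the norms of the coefficient vectors, so they are not uniform over $\Theta_s$. The order $p/n^2$ is familiar from the estimation of quadratic functionals of a dense vector of bounded norm \citep{Dicker2014,KongValiant2018}. In our problem it appears with a known design and comes from counting linear dependencies. Minimax lower bounds for smooth CATEs \citep{Kennedy2024,LiuNeykov2026} are proved by constructing a difficult design, whereas ours hold for each design in the class.

\subsection{Favorable Designs and Sharp Constants}
\citet{Mourtada2022} proves the lower bound $\sigma^2p/(n-p+1)$ for linear prediction under every covariate law, and deduces that Gaussian covariates are nearly the most favorable for $n-p\gg1$. We take from that work the idea of obtaining a bound for all designs from leverage scores and convexity. In our problem the conclusion changes at $p=n/2$. \citet{MorrisonOwen2022} show that the fair coin is optimal for the linear model with treatment interactions, using the expected full information matrix. Theorem~\ref{thm:info}(i) eliminates the baseline before taking the expectation, which matters when $p$ is comparable to $n$ or larger.

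The constant $2s\log(p/s)$ originates in the sequence model \citep{Donoho1992}. \citet{SuCandes2016} establish it for Gaussian regression, and we use their formulation in probability and the same block prior. The sharp behavior of the Lasso under a near-isometry is known \citep[see][]{Bellec2018}; we include a proof of the version that we need. Our choice of $U$ follows the net argument of \citet{Baraniuk2008}. Leave-one-out approximations of resolvents are also standard, usually under concentration of quadratic forms \citep{BaiZhou2008}. Lemma~\ref{lem:capacity} avoids that assumption by keeping the leverage as a function of the covariate vector.

\section{Conclusion}
We determined the smallest error that implicit sparsity allows over sub-Gaussian designs with a given well-conditioned spectrum. For isotropic covariates and $p\ge n/2$, the best design is worth $n^2/(16p)$ observations from an ordinary sparse regression. The designs that approach this value are singular, as they must be when $p\ge n$ and the baseline is unrestricted. We have not determined the sharp constant for unequal noise variances, for assignment rules that couple the units, or for a non-scalar $\Sigma$ with prescribed eigenvectors.

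\appendix

\section{Proof of Theorem~\ref{thm:info}}\label{app:info}
Fix $\tau>0$, write $M=M_\tau$, and define
\[
T:=\E[M_{11}Z_1Z_1^\top].
\]
This matrix depends on the covariate law but not on the propensity score, and $0\preceq T\preceq I$. We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{BLM2013}. If $F$ is a square-integrable function of independent variables and $F_{-i}$ does not depend on the $i$-th variable, then $\Var F\le\sum_i\E(F-F_{-i})^2$.

\paragraph{Removing the propensity score.}
The key observation is that, given the other units, $-M_{12}$ is a positive semidefinite kernel in $(Z_1,Z_2)$.

\begin{lemma}[Fair coin]\label{lem:coin}
For every design, $\E J_\tau\preceq\frac n4\Sigma^{1/2}T\Sigma^{1/2}$, with equality for the fair coin. Moreover, $\tr T\le\tau+(n-1)/2$.
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation given units $3,\dots,n$, and put $R'=(\tau I+\sum_{i\ge3}Z_iZ_i^\top)^{-1}$. By the Schur complement and Woodbury formulas, the upper-left $2\times2$ block of $M$ is the inverse of $I_2+(Z_i^\top R'Z_k)_{i,k\le2}$. Hence $-M_{12}=\kappa(Z_1,Z_2)$, where, with $f(x)=1+x^\top R'x$,
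\[
\kappa(x,y)=\frac{x^\top R'y}{f(x)f(y)-(x^\top R'y)^2}=\sum_{l\ge0}\frac{(x^\top R'y)^{2l+1}}{f(x)^{l+1}f(y)^{l+1}} .
\]
The series converges because $(x^\top R'y)^2<f(x)f(y)$. Thus $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for the Hilbert-space-valued map $\Phi(x)=\big((R'^{1/2}x)^{\otimes(2l+1)}/f(x)^{l+1}\big)_{l\ge0}$, and
\[
\|\Phi(x)\|^2=\frac{x^\top R'x}{1+2x^\top R'x}\le\frac12 .
\]
For any $v\in\R^p$,
\[
\E'\big[S_1S_2M_{12}(v^\top X_1)(v^\top X_2)\big]=-\big\|\E'[S_1(v^\top X_1)\Phi(Z_1)]\big\|^2\le0,
\]
with equality for the fair coin. Since $4J_\tau=\sum_{i,k}S_iS_kM_{ik}X_iX_k^\top$, the first claim follows by exchangeability.

The $(1,1)$ entry of $M(\tau I+\bm Z\bm Z^\top)=\tau I$ reads $M_{11}\|Z_1\|_2^2=\tau(1-M_{11})-\sum_{k\ge2}M_{1k}Z_1^\top Z_k$. The coordinates of $Z_1$ are orthonormal in $L^2$, so Bessel's inequality gives
\[
-\E'[M_{12}Z_1^\top Z_2]=\sum_{j\le p}\big\|\E'[Z_{1,j}\Phi(Z_1)]\big\|^2\le\E'\|\Phi(Z_1)\|^2\le\frac12 .
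\]
This proves the second claim.
\end{proof}

\paragraph{Optimizing over the covariate law.}
The next lemma uses sub-Gaussianity only through fourth moments.

\begin{lemma}[Total information]\label{lem:capacity}
For a $K$-sub-Gaussian design and $\tau=\rho n$ with $\rho\in(0,1]$,
\[
\tr(\Sigma T)\le(1+\rho)^2\Psi_n+C(K,\rho)\,\omega_1\sqrt n .
\]
\end{lemma}
\begin{proof}
Write $Z=Z_1$, $R=(\tau I+\sum_{i\ge2}Z_iZ_i^\top)^{-1}$, and $\bar R=\E R$. Put
\[
\alpha=Z^\top RZ,\quad\bar\alpha=Z^\top\bar RZ,\quad m=\frac1{1+\alpha},\quad\bar m=\frac1{1+\bar\alpha},\quad\bar T=\E[\bar mZZ^\top].
\]
The Schur complement formula gives $M_{11}=m$.

\emph{Step 1: replacing $m$ by $\bar m$.}
Operator convexity of the inverse gives $\bar R\succeq I/(\tau+n-1)\succeq I/(2n)$, so $\bar m\|Z\|_2^2\le2n$. Let $R_{-i}$ be $R$ with unit $i$ also removed. For fixed $x$, the Sherman--Morrison formula gives $0\le x^\top R_{-i}x-x^\top Rx\le(x^\top R_{-i}Z_i)^2$. By Efron--Stein,
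\[
\Var(x^\top Rx)\le2K^4n\|x\|_2^4/\tau^4\le C\|x\|_2^4/n^3 .
\]
Since $Z$ is independent of $R$, the variable $\xi=\bar m(\alpha-\bar\alpha)$ satisfies $\E\xi^2\le C/n$. On $\{Z\ne0\}$, put $u=Z/\|Z\|_2$. Then
\[
m\|Z\|_2^2\le\frac1{u^\top Ru}\le u^\top R^{-1}u=\tau+\sum_{i\ge2}(u^\top Z_i)^2,
\]
so $\E(m\|Z\|_2^2)^2\le Cn^2$. As $\bar m-m=m\xi$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:mm}
\|T-\bar T\|_*\le\E\big[|m-\bar m|\,\|Z\|_2^2\big]\le C\sqrt n .
\end{equation}

\emph{Step 2: an approximate equation for $\bar R$.}
Let $R_+=(\tau I+\sum_{i\ge1}Z_iZ_i^\top)^{-1}$. Then $R_+Z=mRZ$ and $\|R-R_+\|_*=m\|RZ\|_2^2\le1/\tau$. Taking expectations in $I=R_+(\tau I+\sum_iZ_iZ_i^\top)$ gives
\[
I=\tau\E R_++n\E[mRZZ^\top].
\]
By independence, $\E[\bar mRZZ^\top]=\bar R\bar T$. Also $\|RZZ^\top\|_*\le\|Z\|_2^2/\tau$. Hence \eqref{eq:mm} implies
\begin{equation}\label{eq:fixed}
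\|I-n\bar R(\rho I+\bar T)\|_*\le1+\frac n\tau\,C\sqrt n\le C\sqrt n .
\end{equation}

\emph{Step 3: an exact constraint.}
In this step, expectations are restricted to $\{Z\ne0\}$. There $w=1-\bar m$ is positive, and $\E[wZZ^\top]=I-\bar T\succ0$. Since $1/w=1+1/\bar\alpha$ and $\|Z\|_2^2/\bar\alpha\le2n$, the matrix
\[
\E\begin{pmatrix}wZZ^\top&ZZ^\top\\ZZ^\top&w^{-1}ZZ^\top\end{pmatrix}
=\begin{pmatrix}I-\bar T&I\\I&I+\E[ZZ^\top/\bar\alpha]\end{pmatrix}
\]
is finite and positive semidefinite. Its Schur complement gives $\E[ZZ^\top/\bar\alpha]\succeq\bar T(I-\bar T)^{-1}$. Taking the trace against $\bar R$, we obtain
\begin{equation}\label{eq:budget}
\tr\{\bar R\,\bar T(I-\bar T)^{-1}\}\le\E[Z^\top\bar RZ/\bar\alpha]\le1 .
\end{equation}

\emph{Step 4: duality.}
Fix $y\ge0$. For $x\in[0,1)$, put
\[
\psi(x)=\min\bigg\{\omega_1,\ \frac{y^2(1+\rho)^2x}{(\rho+x)(1-x)}\bigg\}.
\]
Then $0\preceq\psi(\bar T)\preceq\omega_1I$ and $(\rho I+\bar T)\psi(\bar T)\preceq y^2(1+\rho)^2\bar T(I-\bar T)^{-1}$. By \eqref{eq:fixed} and \eqref{eq:budget},
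\begin{equation}\label{eq:trpsi}
\tr\psi(\bar T)\le n\tr\{\bar R(\rho I+\bar T)\psi(\bar T)\}+C\omega_1\sqrt n\le(1+\rho)^2ny^2+C\omega_1\sqrt n .
\end{equation}
We claim that, for $0<\omega\le\omega_1$ and $0\le x<1$,
\begin{equation}\label{eq:scalar}
\omega x\le(\omega-2y\sqrt\omega)_++\psi(x).
\end{equation}
This is clear if $\psi(x)=\omega_1$, so suppose otherwise. If $x\ge1/2$, then $(\rho+x)/x\le(1+\rho)^2$, so $\psi(x)\ge y^2/(1-x)$. The claim follows from $\omega(1-x)+y^2/(1-x)\ge2y\sqrt\omega$. If $x\le1/2$, then $(\rho+x)(1-x)\le(1+\rho)^2/4$ gives $\psi(x)\ge4y^2x$. The linear function $(\omega-4y^2)x$ vanishes at $0$ and is at most $\omega-2y\sqrt\omega$ at $1/2$, which proves \eqref{eq:scalar}.

Let $x_1\ge\dots\ge x_p$ be the eigenvalues of $\bar T$. Von Neumann's trace inequality, \eqref{eq:scalar}, and \eqref{eq:trpsi} give
\[
\tr(\Sigma\bar T)\le\sum_l\omega_lx_l\le(1+\rho)^2\Big\{ny^2+\sum_l(\omega_l-2y\sqrt{\omega_l})_+\Big\}+C\omega_1\sqrt n .
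\]
Minimize over $y$ using \eqref{eq:dual}, and replace $\bar T$ by $T$ using \eqref{eq:mm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Lemma~\ref{lem:coin} gives (i) for $\tau>0$, and dominated convergence gives it for $\tau=0$. Lemmas~\ref{lem:coin} and~\ref{lem:capacity} give (ii). For (iii), Lemma~\ref{lem:coin} gives $\E\tr(\Sigma^{-1}J_0)\le\frac n4\{\tau+(n-1)/2\}$ for every $\tau>0$. Finally, let $X$ be uniform on $\{\sqrt p\,e_1,\dots,\sqrt p\,e_p\}$, with the fair coin. Then $\Sigma=I$ and
\[
\E\tr J_0=\frac p4\,\E[n-\operatorname{rank}\bm X]=\frac p4\big\{n-p+p(1-1/p)^n\big\}\to\frac{n(n-1)}8\qquad(p\to\infty).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:general}}\label{app:lower}
\paragraph{From information to error.}
The next lemma uses only the diagonal of $J_\tau$. It holds for any assignment rule allowed in Theorem~\ref{thm:general}.

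\begin{lemma}[Block prior]\label{lem:test}
Let $\tau\ge0$, $N>0$, and $\eta\in(0,1/2)$. Suppose that $\P\{(J_\tau)_{jj}\ge N\}\le\delta$ for all $j$ in a set $\mathcal J$ with $B:=\lfloor|\mathcal J|/s\rfloor\ge2$. Put $a=\sigma\sqrt{2(1-2\eta)\log(B)/N}$. For every estimator and $q\in\{1,2\}$,
\[
\sup_{\Theta_s}\P\big(\|\hb-\bb\|_q\ge(1-\eta)^2s^{1/q}a\big)\ge1-\frac{\delta+B^{-\eta^2/4}+2\eta^{-2}B^{-\eta}}{\eta}.
\]
If $\tau>0$, restricting the supremum to $\bg^\top\Sigma\bg\le2\sigma^2p/\tau$ lowers this bound by at most $2/p$.
\end{lemma}
\begin{proof}
Suppose first that $\tau>0$. Choose $s$ disjoint blocks of size $B$ in $\mathcal J$. Independently in each block, set one uniformly chosen coordinate of $\bb$ to $a$, and set all other coordinates to zero. Independently draw $\bg\sim\mathcal N(0,\sigma^2\Sigma^{-1}/\tau)$, so that \eqref{eq:marginal} holds.

Fix a block $\mathcal B$ and condition on $\bb$ outside it. Let $P_j$ be the law of the data when $j\in\mathcal B$ is chosen, and let $P_0$ be the law when $\bb$ vanishes on $\mathcal B$. Define the list
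\[
\mathcal L=\{j\in\mathcal B:\|\hb_{\mathcal B}-ae_j\|_2<(1-\eta)a\},
\]
where $\hb_{\mathcal B}$ is $\hb$ set to zero outside $\mathcal B$. Each $j\in\mathcal L$ has $\widehat\beta_j>\eta a$. Hence $(|\mathcal L|-1)\eta^2a^2<a^2$, and $|\mathcal L|\le2\eta^{-2}$.

Under $P_j$ and given $(\bm X,\bm S)$, the variable $\log(dP_j/dP_0)$ is $\mathcal N(V/2,V)$ with $V=a^2(J_\tau)_{jj}/\sigma^2$. If $(J_\tau)_{jj}<N$, then $V\le2(1-2\eta)\log B$, so this variable exceeds $(1-\eta)\log B$ with probability at most $B^{-\eta^2/4}$. Therefore
\[
\frac1B\sum_{j\in\mathcal B}P_j(j\in\mathcal L)\le\delta+B^{-\eta^2/4}+B^{-\eta}\sum_{j\in\mathcal B}P_0(j\in\mathcal L)\le\delta+B^{-\eta^2/4}+2\eta^{-2}B^{-\eta}.
\]
By Markov's inequality, with at least the stated probability under the prior, $(1-\eta)s$ or more blocks have $\ell_2$ error at least $(1-\eta)a$. Their $\ell_1$ errors are no smaller, and the bound follows. The restriction on $\bg$ fails with prior probability $\P(\chi_p^2>2p)\le2/p$.

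For $\tau=0$, apply the result with $\tau'>0$ and let $\tau'\downarrow0$, using $\P\{(J_{\tau'})_{jj}\ge N\}\downarrow\P\{(J_0)_{jj}\ge N\}$.
\end{proof}

\paragraph{Concentration of the diagonal.}
A bound on the mean of $(J_\tau)_{jj}$ alone would lose a constant factor in Lemma~\ref{lem:test}. Put $\nu_j:=n(\Sigma^{1/2}T\Sigma^{1/2})_{jj}=n\E[M_{11}X_{1,j}^2]$.

\begin{lemma}[Variance bound]\label{lem:conc}
Consider a $K$-sub-Gaussian design with $\omega_1\le L$, and let $\tau=\rho n$. Then $F:=4(J_\tau)_{jj}$ satisfies $\E F\le\nu_j$ and, for $n\ge C$,
\[
\Var F\le C\big(1+\nu_j\log n+\nu_j^2/n\big).
\]
\end{lemma}
\begin{proof}
The bound on the mean is Lemma~\ref{lem:coin}. By \eqref{eq:var},
\[
F=\min_g\Big\{\sum_i(S_iX_{i,j}-Z_i^\top g)^2+\tau\|g\|_2^2\Big\}.
\]
Let $F_{-1}$ and $g_{-1}$ be the minimum and the minimizer without unit $1$. That objective equals $F_{-1}+(g-g_{-1})^\top R^{-1}(g-g_{-1})$, with $R$ as in the proof of Lemma~\ref{lem:capacity}. Adding the first term and minimizing gives
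\[
F-F_{-1}=M_{11}(S_1X_{1,j}-Z_1^\top g_{-1})^2 .
\]
By Efron--Stein and $M_{11}\le1$,
\[
\Var F\le8n\E[M_{11}X_{1,j}^4]+8n\E(Z_1^\top g_{-1})^4 .
\]
Split the first expectation at $X_{1,j}^2=C\log n$. Since $X_{1,j}$ is sub-Gaussian, the first term is at most $C(\nu_j\log n+1)$. For the second term, $g_{-1}$ is independent of $Z_1$ and $\tau\|g_{-1}\|_2^2\le F_{-1}\le F$. So it is at most $16K^4n\E F^2/\tau^2\le C(\Var F+\nu_j^2)/n$. The variance is finite because $F\le\sum_iX_{i,j}^2$, and rearranging completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\rho\in(0,1/2)$ and put $\tau=\rho n$. If $p\ge n^{3/4}$, then $\sqrt n=o(\Psi_n)$ and we apply Lemma~\ref{lem:capacity}. If $p<n^{3/4}$, then $\tr(\Sigma T)\le\tr\Sigma\le\Psi_n/(1-p/n)$ by Lemma~\ref{lem:psi}. In both cases, for large $n$,
\[
\frac1p\sum_j\frac{\nu_j}4=\frac{n\tr(\Sigma T)}{4p}\le(1+\rho)^3N_* .
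\]
Hence $\mathcal J=\{j:\nu_j/4\le(1+\rho)^4N_*\}$ has at least $\rho p/2$ elements.

Next, $N_*/\log n\to\infty$. Indeed, $N_*\asymp n$ if $p\le n$. If $p>n$, then $\log n\le\log p\le s\log(p/s)=o(N_*)$, because $1\le s\le p/e$ eventually. With $N=(1+\rho)^5N_*$, Lemma~\ref{lem:conc} and Chebyshev's inequality therefore give
\[
\max_{j\in\mathcal J}\P\{(J_\tau)_{jj}\ge N\}\le C\Big(\frac1{N_*^2}+\frac{\log n}{N_*}+\frac1n\Big)\to0 .
\]
Apply Lemma~\ref{lem:test} with $\eta=\rho$. Here $B\to\infty$ and $\log B\sim\log(p/s)$. So the probability tends to one, and the error threshold is
\[
(1+o(1))\,(1-\rho)^2(1-2\rho)^{1/2}(1+\rho)^{-5/2}\,s^{1/q}a_* .
\]
Choose $\rho$ small in terms of $\epsilon$. The restriction in Lemma~\ref{lem:test} implies $\|\bg\|_2^2\le2L\sigma^2p/(\rho n)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In \eqref{eq:var} with $\tau=0$, take $g=\Sigma^{1/2}(\Pi^1-\Pi^0)v$. Since $\widetilde{\bm X}^d\Pi^d=\widetilde{\bm X}^d$,
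\[
4v^\top J_0v\le\|\widetilde{\bm X}^1\Pi^0v\|_2^2+\|\widetilde{\bm X}^0\Pi^1v\|_2^2 .
\]
Let $\Pi_{-i}$ project onto the span of $\{X_k:k\ne i\}$. This span contains the arm opposite to unit $i$, whatever the assignment. Summing over $v=e_1,\dots,e_p$ gives $4\tr J_0\le\sum_i\|\Pi_{-i}X_i\|_2^2$. The projector $\Pi_{-i}$ is independent of $X_i$ and has rank at most $n\wedge p$. By Ky Fan's maximum principle,
\[
\E\tr J_0\le\frac14\sum_i\E\tr(\Pi_{-i}\Sigma)\le\frac{n\Omega_n}4 .
\]
At least $p/2$ coordinates thus have $\E(J_0)_{jj}\le n\Omega_n/(2p)$. By Markov's inequality, Lemma~\ref{lem:test} applies to them with $\tau=0$, $N=8n\Omega_n/p$, $\delta=1/16$, and $\eta=1/4$. If $p/s$ exceeds a universal constant, the probability bound is at least $1/2$ and $\log B\ge\frac12\log(p/s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We show that, on sparse vectors, $J_0$ is close to $NI$ for some $N\ge(1-7\eta)N_*$. We then analyze the Lasso under this property. Bernstein's inequality, concentration on the sphere, and the facts about nets used below are in Sections~2.8, 5.1, 4.2, and~4.4 of \citet{Vershynin2018}.

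\paragraph{One subpopulation.}
\begin{lemma}[Corresponding to Proposition~2 in \citet{GaoWang2022}]\label{lem:block}
Let $n'\sim\mathrm{Bin}(n,\pi)$ with $\pi\ge\pi_0>0$. Given $n'$, let $\bm G$ be an $n'\times d$ standard Gaussian matrix, and let $\bm S'$ be diagonal with independent fair signs, independent of $\bm G$. Let $M'$ project onto the orthogonal complement of the column space of $\bm G$, and put $H=\bm G^\top\bm S'M'\bm S'\bm G$. For every $\delta>0$ and unit vector $u\in\R^d$,
\[
\P\big(|u^\top Hu-(n\pi-d)_+|>\delta n\big)\le Ce^{-cn},
\]
where $c,C$ depend only on $\delta$ and $\pi_0$.
\end{lemma}
\begin{proof}
If $d\ge n'$, then $H=0$ almost surely. Otherwise, by rotation invariance, we may take $g=\bm Gu$ to be the first column of $\bm G$. The component of $\bm S'g$ orthogonal to $g$ has squared norm
\[
Q=\|g\|_2^2-(g^\top\bm S'g)^2/\|g\|_2^2 .
\]
Given $(n',g,\bm S')$, the range of $M'$ is a uniformly distributed subspace of $g^\perp$ of dimension $n'-d$. Hence $u^\top Hu=QW$, where $W$ is the squared norm of the first $n'-d$ coordinates of a uniform unit vector in $\R^{n'-1}$.

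Fix a small $\delta'>0$. By Bernstein's inequality and concentration on the sphere, the following hold outside an event of probability $Ce^{-cn}$. First, $|n'/n-\pi|\le\delta'$. Second, if $d<n'$, each of $\|g\|_2^2/n'-1$, $g^\top\bm S'g/n'$, and $W-(n'-d)/(n'-1)$ is at most $\delta'$ in absolute value. In both cases $u^\top Hu=(n\pi-d)_++O(\delta'n+1)$. Take $\delta'$ small in terms of $\delta$ and $\pi_0$.
\end{proof}

\paragraph{Restricted isometry.}
Let $\mathcal V$ be the union, over all supports of size $2s$, of $1/4$-nets of the corresponding unit spheres. It can be chosen so that, for every symmetric $A$,
\begin{equation}\label{eq:net}
\sup_{\|v\|_0\le2s,\ \|v\|_2=1}|v^\top Av|\le2\max_{v\in\mathcal V}|v^\top Av|,\qquad|\mathcal V|\le\Big(\frac{9ep}{2s}\Big)^{2s}.
\end{equation}
Under Assumption~\ref{asm:regime}, $\log|\mathcal V|=o(n\wedge p)$.

\begin{lemma}[Information of the subspace mixture]\label{lem:rip}
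Under Assumption~\ref{asm:regime}, there are deterministic $U$ and $N\ge(1-7\eta)N_*$ such that the design of Section~\ref{sec:mixture} satisfies
\begin{equation}\label{eq:rip}
\sup_{\|v\|_0\le2s,\ \|v\|_2=1}|v^\top J_0v/N-1|\to0\quad\text{in probability.}
\end{equation}
\end{lemma}
\begin{proof}
For $l\in I_b$, put $t_l=(1-p_b/(n\pi_b))_+$ and $\chi_l=\mathbf 1\{p_b\le n\}$. Define $N=\frac n{4p}\sum_l\omega_lt_l$. If $b\ge1$ and $l\in I_b$, the definitions of $I_b$ and $\pi_b$ give
\[
\frac{p_b}{n\pi_b}\le\frac{1+\eta}{1-\eta}\,\frac z{\sqrt{\omega_l}} .
\]
Using $nz^2\le3\Psi_n$, we get
\[
\sum_l\omega_lt_l\ge\sum_{l\le r}\omega_l-\frac{1+\eta}{1-\eta}\,nz^2=\Psi_n-\frac{2\eta}{1-\eta}\,nz^2\ge(1-7\eta)\Psi_n .
\]
Thus $N\ge(1-7\eta)N_*$. Also $t_l\le\chi_l$ and $\sum_l\chi_l\le\min\{p,r+n\}$. So both $\sum_l\omega_lt_l$ and $\sum_l\omega_l\chi_l$ are of order $n\wedge p$.

To choose $U$, draw it from the Haar measure. For a unit vector $v$, $U^\top v$ has the law of $g/\|g\|_2$ with $g\sim\mathcal N(0,I_p)$. Let $c_l$ be either $\omega_lt_l$ or $\omega_l\chi_l$, so that $0\le c_l\le L$. For each fixed $\delta>0$, Bernstein's inequality applied to $\sum_lc_lg_l^2$ and $\|g\|_2^2$ shows that $\sum_lc_l(u_l^\top v)^2$ is within a factor $1\pm\delta$ of $\sum_lc_l/p$, except with probability $Ce^{-c(n\wedge p)}$. By a union bound over $\mathcal V$, with $\delta$ decreasing slowly, we can fix matrices $U$ such that
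\begin{equation}\label{eq:flat}
\sum_lc_l(u_l^\top v)^2=(1+o(1))\frac1p\sum_lc_l\quad\text{uniformly over }v\in\mathcal V,
\end{equation}
for both choices of $(c_l)$.

Units with different labels have orthogonal vectors $Z_i$, so $M_0$ is block diagonal by label. Therefore
\[
v^\top J_0v=\sum_{b:\,p_b\ge1}\frac{w_b^\top H_bw_b}{4\pi_b},\qquad w_b=U_b^\top\Sigma^{1/2}v,\qquad\|w_b\|_2^2=\sum_{l\in I_b}\omega_l(u_l^\top v)^2,
\]
where $H_b$ is as in Lemma~\ref{lem:block} with $(\pi,d)=(\pi_b,p_b)$. If $p_b>n$, then $H_b=0$. Fix $\delta>0$. By Lemma~\ref{lem:block} and a union bound, with probability tending to one, every $v\in\mathcal V$ satisfies
\[
\Big|v^\top J_0v-\frac n4\sum_l\omega_lt_l(u_l^\top v)^2\Big|\le\frac{\delta n}{4\pi_0}\sum_l\omega_l\chi_l(u_l^\top v)^2 .
\]
By \eqref{eq:flat}, the centering term is $(1+o(1))N$, and the right-hand side is at most $C(\eta,L)\delta N$. Since $\delta$ is arbitrary, \eqref{eq:net} gives \eqref{eq:rip}.
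\end{proof}

\paragraph{Error of the Lasso.}
\begin{lemma}[Sharp Lasso bound]\label{lem:lasso}
Suppose that $s/p\to0$ and that \eqref{eq:rip} holds for some deterministic $N$. Fix $\eta\in(0,1)$, and put $a=\sigma\sqrt{2\log(p/s)/N}$ and $\lambda=(1+2\eta)Na$. For $q\in\{1,2\}$,
\[
\sup_{\Theta_s}\P\big(\|\hb_\lambda-\bb\|_q>(1+3\eta)s^{1/q}a\big)\to0 .
\]
\end{lemma}
\begin{proof}
Put $A=J_0/N$ and $\mu=\lambda/N$. Minimizing \eqref{eq:lasso} over the baseline shows that $h=\hb_\lambda-\bb$ minimizes
\[
\tfrac12h^\top Ah-g^\top h+\mu\|\bb+h\|_1,\qquad g:=\frac1{2N}\bm X^\top\bm SM_0\bm\varepsilon .
\]
The baseline has disappeared, and $g\sim\mathcal N(0,\sigma^2A/N)$ given $(\bm X,\bm S)$. Choose $\delta_n\to0$ such that the supremum in \eqref{eq:rip} is at most $\delta_n$ with probability tending to one, and condition on $(\bm X,\bm S)$ in this event.

Let $\mathcal S$ be a set of size $s$ containing the support of $\bb$, and put $y_j=(|g_j|-(1+\eta)a)_+$. For large $n$, each $g_j$ has standard deviation at most $\bar\sigma=(1+\eta)\sigma/\sqrt N$. A standard normal $\zeta$ satisfies $\E(|\zeta|-x)_+^q\le e^{-x^2/2}$ for $x\ge0$ and $q\in\{1,2\}$. Hence $\E\|y\|_q^q\le s\bar\sigma^q$, and also $\E\|g_{\mathcal S}\|_2^2\le s\bar\sigma^2$. Since $\bar\sigma=o(a)$, Markov's inequality shows that
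\[
\|g_{\mathcal S}\|_2+\|y\|_2=o(\sqrt s\,a),\qquad\|y\|_1=o(sa)
\]
with probability tending to one, uniformly over $\Theta_s$. We work on this event.

The optimality condition says that $(g-Ah)/\mu$ is a subgradient of $\|\cdot\|_1$ at $\hb_\lambda$. Multiplying it by $h$ gives $h^\top Ah\le g^\top h+\mu\|h_{\mathcal S}\|_1-\mu\|h_{\mathcal S^c}\|_1$. Also $g^\top h\le(\|g_{\mathcal S}\|_2+\|y\|_2)\|h\|_2+(1+\eta)a\|h_{\mathcal S^c}\|_1$. Therefore
\begin{equation}\label{eq:basic}
h^\top Ah+\eta a\|h_{\mathcal S^c}\|_1\le(1+o(1))\mu\sqrt s\,\|h\|_2 .
\end{equation}
As $A\succeq0$, this gives $\|h\|_1\le C\sqrt s\,\|h\|_2$. Sort the coordinates of $h$ by magnitude and cut them into groups of size $s$. This writes $h$ as a sum of $s$-sparse vectors whose $\ell_2$ norms add up to at most $\|h\|_2+\|h\|_1/\sqrt s\le C\|h\|_2$. For $s$-sparse $u$ and $v$, we have $|u^\top(I-A)v|\le\delta_n\|u\|_2\|v\|_2$. Thus $f=(I-A)h$ satisfies
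\begin{equation}\label{eq:f}
|u^\top f|\le C\delta_n\|u\|_2\|h\|_2\ \text{ for all $s$-sparse $u$},\qquad|h^\top f|\le C\delta_n\|h\|_2^2 .
\end{equation}
The second bound and \eqref{eq:basic} give $\|h\|_2\le(1+o(1))\mu\sqrt s$, which is the claim for $q=2$.

The optimality condition also says that $\hb_\lambda$ is obtained by soft-thresholding $\bb+g+f$ at level $\mu$. For $j\notin\mathcal S$, it follows that $|h_j|\le y_j+(|f_j|-\eta a)_+$. By the first bound in \eqref{eq:f}, the $s$ largest entries of $f$ in magnitude have $\ell_2$ norm $o(\sqrt s\,a)$. So fewer than $s$ entries exceed $\eta a$ in magnitude, and their magnitudes sum to $o(sa)$. Hence $\|h_{\mathcal S^c}\|_1=o(sa)$, and $\|h\|_1\le\sqrt s\,\|h\|_2+o(sa)\le(1+o(1))\mu s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eta\in(0,1/10)$ with $(1+3\eta)/\sqrt{1-7\eta}\le1+\epsilon$. Take the design of Section~\ref{sec:mixture} with $U$ and $N$ from Lemma~\ref{lem:rip}, and apply Lemma~\ref{lem:lasso}, noting that $a\le a_*/\sqrt{1-7\eta}$.
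\end{proof}

\end{document}
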